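\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tp}{\operatorname{top}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\cL}{\mathcal{L}}

\title{\Large\bf Bloc Voting, Consistency and the Condorcet Criterion\\ on Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bloc voting is known to elect the Gehrlein-stable (Condorcet) committee when an odd number of voters have single-peaked preferences and at least half of the candidates are elected. We prove a converse. Consider anonymous, neutral and consistent methods that elect $k$ of $m$ candidates and are defined on all profiles of strict rankings. Such a method can offer this guarantee only if $k\ge m/2$, and it must then be Bloc voting, up to tie-breaking, on every profile. We assume no scoring form, monotonicity or continuity, and the guarantee is needed only on one-dimensional Euclidean profiles. Requiring it only when the voters' top $k$ positions contain at most $2k$ different candidates characterizes Bloc voting, in the same sense, for every $k<m$. Finally, repeated Bloc voting finds the Gehrlein-stable committee of an odd single-peaked electorate in $\lceil\log_2(m/k)\rceil$ rounds. No positional scoring runoff with a fixed schedule of fewer rounds can ensure, under every tie-breaking, even that the Condorcet winner is elected.
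\end{abstract}

\noindent{\bf MSC:} 91B12; 91B14

\section{Introduction}

In a Bloc election for $k$ seats, each voter names $k$ of the $m$ candidates, and the $k$ candidates named most often are elected. The method is usually defended on grounds of convenience. Recently, Calver, Pallan, Park and Wilson \cite{CPPW} found a reason of a different kind. Suppose an odd number of voters have single-peaked preferences and $k\ge m/2$. Then the Bloc winners are \emph{Gehrlein-stable}: each of them beats each loser in a head-to-head contest. For smaller $k$ this can fail, and the Condorcet winner can be left out altogether.

This result is surprising because Bloc voting is \emph{consistent}: a set that wins in each of two districts also wins when the districts are merged. Consistency and the Condorcet criterion are normally opposed. Young and Levenglick \cite{YL78} showed that, with three or more candidates, no single-winner method satisfies both. They also showed that when the outcome is a ranking of all the candidates, exactly one neutral method reconciles the two, namely Kemeny's. So two questions arise from \cite{CPPW}. Is the threshold $m/2$ a defect of Bloc voting that a better consistent method would avoid? And above the threshold, is Bloc voting one of many such methods?

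In this article we show that the answer to both questions is no. We consider all anonymous, neutral and consistent methods that accept arbitrary ranked ballots. If $k<m/2$, none of them always elects the Gehrlein-stable set of an odd single-peaked electorate. If $k\ge m/2$, those that do are exactly the ones that differ from Bloc voting only by breaking ties (Corollary \ref{cor_half}). Both statements follow from a characterization of Bloc voting that holds for every $k<m$ (Theorem \ref{thm_main}). The proof uses the Condorcet requirement only on profiles with at most three distinct rankings, all generated by distances on a line. These profiles determine the method everywhere, up to ties.

We also ask what can be done below the threshold by holding several rounds. On odd single-peaked profiles, halving the field repeatedly with Bloc voting produces the Gehrlein-stable set in $\lceil\log_2(m/k)\rceil$ rounds. We show that this number is optimal among positional scoring runoffs with a fixed schedule, when the result must be correct however ties are broken (Theorem \ref{thm_runoff}).

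The axiomatic study of consistency begins with Smith \cite{S73} and Young \cite{Y75}. For committees, Debord \cite{D92} characterized the $k$-Borda method. Skowron, Faliszewski and Slinko \cite{SFS19} characterized committee scoring rules; their theorem assumes continuity and concerns methods that rank all committees, rather than methods that only name the winners. The closest earlier result is due to Faliszewski, Skowron, Slinko and Talmon \cite{FSST18,FSST19}. They single out Bloc voting \emph{within the class of committee scoring rules}, using the fixed-majority criterion and non-crossing monotonicity. Our majority condition is different from theirs, and we assume neither a scoring form nor any monotonicity. For $k=1$, our characterization is essentially the known description of plurality by the majority criterion (see \cite{Y75,FSST18}). Conflicts between Gehrlein-stability and other properties on unrestricted preferences are studied in \cite{BC08}, and the Condorcet properties of single-winner scoring rules on single-peaked preferences in \cite{L96,BCM19}. Earlier work on runoffs is discussed in Section \ref{sec_runoff}.

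The paper is organized as follows. Section \ref{sec_prelims} gives the definitions. Section \ref{sec_narrow} identifies a class of profiles on which Bloc voting is Gehrlein-stable for every $k$. In Section \ref{sec_main} we prove that this property characterizes Bloc voting and derive the consequences. Section \ref{sec_runoff} treats runoffs, and Section \ref{sec_concl} concludes.

\section{Bloc Voting, Single-Peaked Preferences and Consistency}\label{sec_prelims}

Fix a set $C$ of $m$ candidates and an integer $k$ with $1\le k<m$. A \emph{$k$-set} is a set of $k$ candidates. Let $\cL$ be the set of strict rankings of $C$. For $v\in\cL$, let $\pos_v(c)\in\{1,\dots,m\}$ be the position of $c$ in $v$. The \emph{top set} $\tp(v)$ consists of the first $k$ candidates of $v$.

A \emph{profile} records how many voters hold each ranking. It is a nonzero vector of nonnegative integers indexed by $\cL$, and we write, for instance, $3u+2v$. A profile is \emph{odd} if its number of voters is odd. A \emph{voting method} $f$ assigns to every profile $P$ a nonempty collection $f(P)$ of $k$-sets, which are tied for winning. Since a profile does not record the names of the voters, all our methods are anonymous.

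Let $B_c(P)$ be the number of voters in $P$ whose top set contains $c$. Under \emph{Bloc voting}, a $k$-set $W$ wins if $B_y(P)\ge B_z(P)$ for all $y\in W$ and $z\notin W$. A method $f$ \emph{refines} Bloc voting if, for every profile $P$, every set in $f(P)$ wins under Bloc voting.

\subsection{Single-Peaked and Euclidean Preferences}

A profile is \emph{single-peaked} \cite{B48} if the candidates can be ordered from left to right so that, whenever $b$ lies between $a$ and $c$, no voter ranks $b$ below both $a$ and $c$. Every voter's top set then consists of $k$ adjacent candidates.

A profile is \emph{Euclidean} if the candidates and voters can be placed on the real line so that every voter ranks the candidates by strictly increasing distance. Euclidean profiles are single-peaked; they are the profiles produced by the spatial models of \cite{CPPW}.

\medskip
\noindent\textbf{Observation:} Suppose the candidates are placed at distinct points of the line. Then any $k$ adjacent candidates form the top set of some Euclidean voter. It suffices to place the voter very near the midpoint of the leftmost and rightmost of these candidates, avoiding the finitely many points that produce ties.

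\subsection{Gehrlein-Stability}

Candidate $a$ \emph{beats} $b$ if more than half of the voters prefer $a$ to $b$. The \emph{Condorcet winner} is a candidate who beats all the others. The following extension to sets comes from \cite{G85,R03}, with the terminology of \cite{AEFLS17}.

\begin{definition}
A $k$-set $W$ is Gehrlein-stable if every member of $W$ beats every non-member. A method $f$ is Gehrlein-stable on a class of profiles if $f(P)=\{W\}$ whenever $P$ is an odd profile in the class and $W$ is a Gehrlein-stable $k$-set for $P$.
\end{definition}

There is at most one Gehrlein-stable $k$-set. If $W$ and $W'$ were two, a member of $W\setminus W'$ and a member of $W'\setminus W$ would beat each other.

\begin{example}\label{ex_borda}
Let $k=2$, with candidates $a,b,c,d$ from left to right. Three voters rank $a\succ b\succ c\succ d$ and two rank $c\succ d\succ b\succ a$. The Gehrlein-stable set is $\{a,b\}$, and Bloc voting elects it. The Borda scores are $9,8,9,4$, so the $k$-Borda method elects $\{a,c\}$.
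\end{example}

\subsection{Neutrality and Consistency}

A permutation $\sigma$ of $C$ acts on rankings, profiles and $k$-sets by renaming the candidates.

\begin{definition}
A method $f$ is neutral if $f(\sigma P)=\sigma f(P)$ for all $\sigma$ and $P$. It is consistent if
\[
f(P+Q)=f(P)\cap f(Q)\quad\text{whenever}\quad f(P)\cap f(Q)\neq\emptyset .
\]
It is continuous if, for all $P$ and $Q$, we have $f(nP+Q)\subseteq f(P)$ for all sufficiently large $n$.
\end{definition}

Bloc voting has all three properties, as do $k$-Borda, Chamberlin--Courant and all other committee scoring rules. Bloc voting with ties broken by total Borda score is still neutral and consistent. We will use continuity only to rule out tie-breaking of this kind.

Note that a method must return a result on every profile, and that it is not told the left-to-right order of the candidates. This is the position of an election law, which can neither forbid ballots nor fix the political spectrum in advance.

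\section{Bloc Voting on Narrow Profiles}\label{sec_narrow}

In an odd single-peaked profile, list the voters' top sets from left to right, with repetition, according to their leftmost members. We call the middle entry the \emph{median top set}. Black's median voter argument \cite{B48} applies to these sets.

\begin{proposition}\label{prop_median}
In an odd single-peaked profile, the median top set $M$ is Gehrlein-stable.
\end{proposition}

\begin{proof}
Let $a\in M$ and $b\notin M$, where by symmetry $b$ lies to the right of $M$. A majority of the voters have a top set that equals $M$ or starts to the left of $M$. Such a top set does not contain $b$. If it contains $a$, the voter prefers $a$ to $b$. If not, then $a$ lies between the voter's first choice and $b$, and again the voter prefers $a$ to $b$.
\end{proof}

Calver et al.\ \cite[Section 4]{CPPW} show that Bloc voting elects the Gehrlein-stable set when $m\le 2k$. In fact, only the candidates who receive votes need to be counted.

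\begin{definition}
A profile is narrow if the union of the voters' top sets contains at most $2k$ candidates.
\end{definition}

Every profile is narrow when $k\ge m/2$. A profile with at most two distinct rankings is narrow for every $k$.

\begin{proposition}\label{prop_narrow}
In an odd, narrow, single-peaked profile, the candidates who receive Bloc votes from a majority are exactly the members of the median top set $M$. Hence Bloc voting is Gehrlein-stable on narrow single-peaked profiles.
\end{proposition}

\begin{proof}
A candidate to the right of $M$ belongs only to top sets that start further right than $M$ does. These are held by a minority. The same argument applies on the left.

Now let $a\in M$. A top set that omits $a$ lies entirely to the left or entirely to the right of $a$. If both kinds occurred, then one of each kind, together with $a$, would give $2k+1$ candidates who receive votes. So the top sets that omit $a$ all start further left than $M$, or all start further right. In either case they are held by a minority.
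\end{proof}

One additional candidate is enough to produce a center squeeze.

\begin{example}\label{ex_squeeze}
Let $m>2k$, and place candidates $1,\dots,m$ on the line in this order. By the Observation, there is a Euclidean profile with two voters whose top set is $\{1,\dots,k\}$, one whose top set is $\{k+1,\dots,2k\}$, and two whose top set is $\{k+2,\dots,2k+1\}$. Candidate $k+1$ belongs to the median top set but receives a single vote, while $2k$ candidates receive at least two. So no Bloc winning set is Gehrlein-stable.
\end{example}

\section{Consistent Voting Methods}\label{sec_main}

Our main result is a converse to Proposition \ref{prop_narrow}.

\begin{theorem}\label{thm_main}
Let $1\le k<m$, and let $f$ be a neutral and consistent voting method. The following are equivalent.
\begin{enumerate}
\item $f$ is Gehrlein-stable on narrow Euclidean profiles.
\item $f$ is Gehrlein-stable on narrow single-peaked profiles.
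\item $f$ refines Bloc voting.
\end{enumerate}
If these conditions hold and $f$ is also continuous, then $f$ is Bloc voting.
\end{theorem}

Proposition \ref{prop_narrow} shows that (3) implies (2), and clearly (2) implies (1). In Sections \ref{sub_regions}--\ref{sub_proof} we assume that $f$ is neutral and consistent and satisfies (1), and we prove (3).

The plan is as follows. Consistency divides the space of profiles into convex regions, one for each $k$-set. Condition (1) shows that the boundary of the region of $T$ does not distinguish between two rankings with top set $T$. The main step is to pass this information from the region of $T$ to all the other regions. Once that is done, only top sets matter, and the boundaries can be computed.

\subsection{Winning Regions}\label{sub_regions}

This subsection follows the method of Young \cite{Y75} and Young and Levenglick \cite{YL78}. We include the details to keep the proof self-contained.

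Let $e$ be the profile containing each ranking once. By neutrality, every $k$-set belongs to $f(e)$. Consistency then gives $f(P+e)=f(P)$, and it also gives $f(nP)=f(P)$ for every positive integer $n$. We may therefore extend $f$ to all $x\in\mathbb Q^{\cL}$ by setting
\[
f(x)=f(nx+te),
\]
where $n$ and $t$ are any positive integers for which $nx+te$ is a profile. The two identities show that the choice of $n$ and $t$ does not matter. The extension is neutral, consistent and unchanged by positive rational scaling.

For a $k$-set $T$, let $D_T=\{x\in\mathbb Q^{\cL}: T\in f(x)\}$. The \emph{region} $K_T$ is the closure of $D_T$ in $\mathbb R^{\cL}$. By consistency it is a convex cone, and by neutrality $\sigma K_T=K_{\sigma T}$. The regions are finitely many closed sets covering $\mathbb Q^{\cL}$, so they cover $\mathbb R^{\cL}$. Hence one of them has nonempty interior, and by neutrality they all do.

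\begin{proposition}\label{prop_sep}
There are nonzero linear functions $h_{T,U}:\mathbb R^{\cL}\to\mathbb R$, one for each ordered pair of distinct $k$-sets, such that
\begin{gather}
h_{U,T}=-h_{T,U},\qquad h_{\sigma T,\sigma U}(\sigma x)=h_{T,U}(x)\quad\text{for all $\sigma$ and $x$},\label{eq_sym}\\
K_T=\{x: h_{T,U}(x)\ge 0\text{ for all }U\ne T\}.\label{eq_region}
\end{gather}
\end{proposition}

\begin{proof}
First, every rational point $x$ in the interior of $K_T$ belongs to $D_T$. Indeed, since $D_T$ is dense in $K_T$, the point $x$ lies inside a full-dimensional simplex with vertices in $D_T$. Its barycentric coordinates are positive and rational, so consistency applies.

Next, distinct regions have disjoint interiors. Otherwise some rational $x$ is interior to both $K_T$ and $K_U$. Let $v$ be a ranking with top set $T$. A one-voter profile is narrow and Euclidean, so $f(v)=\{T\}$. For small rational $\varepsilon>0$ we have $x-\varepsilon v\in D_T$. Hence $f(x)=f(x-\varepsilon v)\cap f(\varepsilon v)=\{T\}$, contradicting $x\in D_U$.

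By the separating hyperplane theorem, there are nonzero linear functions $g_{T,U}=-g_{U,T}$ with $g_{T,U}\ge0$ on $K_T$. Each $g_{T,U}$ is strictly positive on the interior of $K_T$. Put
\[
h_{T,U}(x)=\sum_{\sigma} g_{\sigma T,\sigma U}(\sigma x),
\]
where the sum is over all permutations of $C$. These functions satisfy \eqref{eq_sym}. Moreover, $h_{T,U}$ is nonnegative on $K_T$, positive on its interior, and nonpositive on $K_U$.

Finally, suppose $h_{T,U}(x)\ge0$ for all $U\ne T$, and let $p$ be interior to $K_T$. For $\varepsilon>0$, every $h_{T,U}$ is positive at $x+\varepsilon p$. This point lies in no other region, so it lies in $K_T$. Letting $\varepsilon\to0$ proves \eqref{eq_region}.
\end{proof}

We say that $\sigma$ \emph{preserves} a linear function $h$ if $h(\sigma x)=h(x)$ for all $x$, and \emph{negates} it if $h(\sigma x)=-h(x)$ for all $x$. By \eqref{eq_sym}, a permutation that maps each of $T$ and $U$ to itself preserves $h_{T,U}$, and one that exchanges $T$ and $U$ negates it.

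\subsection{Two Groups of Voters}

Given a ranking $v$ and a $k$-set $U$, place the candidates on the line as follows:
\begin{equation}\label{eq_place}
c\ \text{ is placed at }\
\begin{cases}
\phantom{-}\pos_v(c)&\text{if }c\in U,\\
-\pos_v(c)&\text{if }c\notin U.
\end{cases}
\end{equation}
A voter at $0$ has ranking $v$. Let $v^U$ be the ranking of a voter to the right of all the candidates. It lists the members of $U$ in the reverse of their order in $v$, followed by the other candidates in their order in $v$. In particular, $\tp(v^U)=U$.

The profile $nv+(n+1)v^U$ is odd, narrow and Euclidean, and its Gehrlein-stable set is $U$. So it lies in $K_U$. Likewise, $(n+1)v+nv^U$ lies in $K_{\tp(v)}$. Dividing by $n$ and letting $n\to\infty$, we obtain
\begin{equation}\label{eq_tie}
v+v^U\in K_U\cap K_{\tp(v)}.
\end{equation}

\begin{proposition}\label{prop_norm}
The functions in Proposition \ref{prop_sep} can be chosen so that, for every ranking $v$,
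\[
-1\le h_{T,U}(v)\le 1,\qquad
h_{T,U}(v)=\begin{cases}\phantom{-}1&\text{if }\tp(v)=T,\\-1&\text{if }\tp(v)=U.\end{cases}
\]
\end{proposition}

\begin{proof}
Write $h=h_{T,U}$, and let $\tp(u)=T$. By \eqref{eq_tie}, $h(u)=-h(u^U)$. The ranking $u^U$ lists the four sets
\[
U\setminus T,\qquad T\cap U,\qquad T\setminus U,\qquad C\setminus(T\cup U)
\]
one after another. Any two rankings of this form differ by a permutation that maps each of $T$ and $U$ to itself, and so preserves $h$. Thus $h$ takes a single value $\gamma$ on all rankings with top set $T$. These rankings lie in $K_T$, so $\gamma\ge0$.

For an arbitrary ranking $v$, \eqref{eq_tie} gives $v+v^T\in K_T$, and hence $h(v)\ge-\gamma$. Also $h(e)=0$, because $e\in K_T\cap K_U$. If $\gamma=0$, then the values of $h$ on rankings are nonnegative and sum to zero, which forces $h=0$. Therefore $\gamma>0$.

By \eqref{eq_sym}, $\gamma$ depends only on $|T\cap U|$. So we may divide each $h_{T,U}$ by its own $\gamma$ without affecting \eqref{eq_sym} or \eqref{eq_region}. Now $h_{T,U}(v)\ge-1$ for all $v$, and $h_{T,U}(v)=1$ when $\tp(v)=T$. The remaining claims follow from $h_{U,T}=-h_{T,U}$.
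\end{proof}

We use this normalization from now on.

\subsection{Only Top Sets Matter}

In a general division of space into convex regions, one flat side of a region may border on several other regions, as happens with the bricks of a wall. The next proposition shows that this does not happen here. It is the reason we do not need continuity.

\begin{proposition}\label{prop_walls}
If $T$, $W$ and $U$ are distinct $k$-sets, then $h_{T,W}$ and $h_{T,U}$ have different kernels.
\end{proposition}

\begin{proof}
Suppose the kernels agree. Both functions equal $1$ on rankings with top set $T$, so they are the same function $h$. Write $c\sim c'$ if $c=c'$ or the transposition $(c\ c')$ preserves $h$. This is an equivalence relation on $C$, since $(a\ c)=(a\ b)(b\ c)(a\ b)$ for distinct $a,b,c$. Put
\[
Y=T\setminus W,\qquad R=T\cap W,\qquad Y'=W\setminus T,\qquad Z=C\setminus(T\cup W).
\]
Within each of these four sets, all candidates are equivalent.

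We claim that $Y$ and $Y'$ are entire equivalence classes. Let $\sigma$ be a product of disjoint transpositions that pairs $Y$ with $Y'$ and fixes every other candidate. It exchanges $T$ and $W$, so it negates $h$. Consequently $Y$ and $Y'$ lie in different classes, since otherwise each factor of $\sigma$ would preserve $h$. Furthermore, if $(c\ c')$ preserves $h$, then so does $\sigma(c\ c')\sigma=(\sigma c\ \sigma c')$. Thus $\sigma$ maps classes to classes. It exchanges the classes containing $Y$ and $Y'$, so neither class contains a candidate fixed by $\sigma$. This proves the claim.

The same argument, applied to $h=h_{T,U}$, shows that $T\setminus U$ and $U\setminus T$ are equivalence classes. A class contained in $T$ must be $Y$ or $R$, and a class disjoint from $T$ must be $Y'$ or $Z$. Since $U\ne W$, the pair $(T\setminus U,\,U\setminus T)$ is one of
\[
(Y,Z),\qquad (R,Y'),\qquad (R,Z).
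\]
Let $\tau$ be a product of disjoint transpositions that pairs $T\setminus U$ with $U\setminus T$ and fixes every other candidate. Like $\sigma$, it negates $h$.

In the first case, $\sigma\tau\sigma$ exchanges $Y'$ with $Z$, and in the second it exchanges $R$ with $Y$. In both cases it maps $T$ to itself and negates $h$. This is impossible, because $h=1$ on all rankings with top set $T$.

In the third case, $\sigma\tau$ preserves $h$ and maps $T=Y\cup R$ onto $Y'\cup Z=C\setminus T$. Hence $m=2k$, and $h=1$ on all rankings with top set $C\setminus T$. Place the candidates on the line in the order $Y,R,Y',Z$. By the Observation, there are Euclidean voters with rankings $u,w,u'$ whose top sets are $T$, $W$ and $C\setminus T$, respectively. The profile $nu+w+nu'$ is narrow, and its median top set is $W$. By Proposition \ref{prop_median} and condition (1), it lies in $K_W$. Dividing by $n$ and letting $n\to\infty$ gives $u+u'\in K_W$, so $h(u)+h(u')\le0$. But $h(u)+h(u')=2$, a contradiction.
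\end{proof}

\begin{proposition}\label{prop_tops}
If $\tp(v)=\tp(v')$, then $h_{W,U}(v)=h_{W,U}(v')$ for all distinct $k$-sets $W$ and $U$.
\end{proposition}

\begin{proof}
Let $d=v-v'$. Say that a $k$-set $V$ \emph{ignores} $d$ if $h_{V,U}(d)=0$ for all $U\ne V$. By Proposition \ref{prop_norm}, the set $T=\tp(v)$ ignores $d$. We must show that every $W$ does.

Consider the finitely many hyperplanes that occur as kernels of the functions $h_{V,U}$. Choose a point $x$ in the interior of $K_T$ that lies on none of them. Choose $x'$ in the interior of $K_W$, also on none of them, so that no point of the segment from $x$ to $x'$ lies on two different hyperplanes. This is possible because an intersection of two different hyperplanes has codimension two, so $x'$ need only avoid the hyperplane spanned by that intersection and $x$.

The hyperplanes cut the segment into finitely many pieces. Inside each piece every function $h_{V,U}$ has a constant nonzero sign, so by \eqref{eq_sym} and \eqref{eq_region} the piece lies in exactly one region. Suppose two consecutive pieces lie in different regions $K_V$ and $K_{V'}$, and that $V$ ignores $d$. It suffices to show that $V'$ ignores $d$.

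The function $h_{V,V'}$ changes sign between the two pieces. Only one hyperplane is crossed there, so by Proposition \ref{prop_walls} no other function $h_{V,U}$ changes sign. Thus a point $p$ inside the second piece satisfies
\[
h_{V,V'}(p)<0,\qquad h_{V,U}(p)>0\quad\text{for all }U\ne V,V'.
\]
Since $V$ ignores $d$, the same inequalities hold at $p+td$ for every real $t$. The first shows that $p+td\notin K_V$, and the others show that $p+td\notin K_U$ for $U\ne V,V'$. So the whole line $p+\mathbb Rd$ lies in $K_{V'}$. Each function $h_{V',U}$ is nonnegative on this line, and therefore vanishes at $d$.
\end{proof}

\subsection{Proof of the Characterization}\label{sub_proof}

It remains to compute the boundary between two sets that differ in one member.

\begin{proposition}\label{prop_swap}
Let $W=R\cup\{y\}$ and $W'=R\cup\{z\}$ be distinct $k$-sets, where $|R|=k-1$. Then for every profile $P$,
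\[
h_{W,W'}(P)=B_y(P)-B_z(P).
\]
\end{proposition}

\begin{proof}
Write $h=h_{W,W'}$. By linearity, it is enough to treat a single ranking $v$. Let $T=\tp(v)$.

Suppose $T$ contains both or neither of $y$ and $z$. The transposition $(y\ z)$ negates $h$ and does not change the top set of $v$. By Proposition \ref{prop_tops}, $h(v)=-h(v)$, so $h(v)=0$.

Suppose $y\in T$ and $z\notin T$. By Proposition \ref{prop_tops}, we may assume that $v$ ranks $y$ first and $z$ last. Use the placement \eqref{eq_place} with $U=W'$. From left to right, the candidates appear in the order
\[
C\setminus(W\cup W'),\qquad y,\qquad R,\qquad z.
\]
The members of $W$ are adjacent, so some Euclidean voter has a ranking $w$ with top set $W$. Consider the odd Euclidean profile
\[
nv+w+nv^{W'}.
\]
Its top sets have union $T\cup W\cup\{z\}$. Since $y\in T\cap W$, this union has at most $2k$ members, and the profile is narrow. The set $T$ contains $y$, so it starts no further right than $W$, while $W'$ starts further right than $W$. Hence the median top set is $W$, and the profile lies in $K_W$. Dividing by $n$ and letting $n\to\infty$, we get
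\[
0\le h(v)+h(v^{W'})=h(v)-1.
\]
By Proposition \ref{prop_norm}, $h(v)=1$.

If $z\in T$ and $y\notin T$, exchanging the roles of $W$ and $W'$ gives $h(v)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Assume (1), let $P$ be any profile, and let $W\in f(P)$. Then $P\in K_W$. By \eqref{eq_region} and Proposition \ref{prop_swap}, $B_y(P)\ge B_z(P)$ for all $y\in W$ and $z\notin W$. So $W$ wins under Bloc voting, which proves (3).

Now suppose that $f$ is also continuous. Let $W$ be any Bloc winning set for $P$, and let $v$ have top set $W$. For every $n$, the only Bloc winning set for $nP+v$ is $W$, so $f(nP+v)=\{W\}$ by (3). Continuity gives $W\in f(P)$.
\end{proof}

\subsection{Consequences}

We can now answer the two questions from the Introduction.

\begin{corollary}\label{cor_half}
Let $1\le k<m$. A neutral and consistent method is Gehrlein-stable on single-peaked profiles if and only if $k\ge m/2$ and the method refines Bloc voting. The same statement holds with Euclidean profiles in place of single-peaked profiles.
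\end{corollary}

\begin{proof}
Suppose the method is Gehrlein-stable on Euclidean profiles. It refines Bloc voting by Theorem \ref{thm_main}, and Example \ref{ex_squeeze} then shows that $m\le2k$. Conversely, if $m\le 2k$ then every profile is narrow. By Proposition \ref{prop_narrow}, every refinement of Bloc voting is then Gehrlein-stable on single-peaked profiles.
\end{proof}

The positive half of this result does not carry over to the other classical model of a political spectrum. A profile is \emph{single-crossing} if the voters can be ordered so that the preference between any two candidates changes at most once along the order. Odd single-crossing profiles also have Gehrlein-stable sets of every size \cite{AEFLS17}.

\begin{corollary}
If $m\ge3$ and $1\le k<m$, then no neutral and consistent method is Gehrlein-stable on single-crossing profiles.
\end{corollary}

\begin{proof}
Euclidean profiles are single-crossing, with the voters ordered by position. By Corollary \ref{cor_half}, such a method would refine Bloc voting, and we would have $k\ge m/2$, so $k\ge2$. Take five voters who rank the same $k-2$ candidates first and the same $m-k-1$ candidates last, in a common order. On the remaining three candidates, two voters rank $a\succ b\succ c$, one ranks $a\succ c\succ b$, and two rank $c\succ b\succ a$. This profile is single-crossing. Its Gehrlein-stable set consists of the first $k-2$ candidates together with $a$ and $c$. But $a$, $b$ and $c$ receive $3$, $4$ and $3$ votes, so this set does not win under Bloc voting.
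\end{proof}

Neither axiom can be removed from Theorem \ref{thm_main}. Electing the $k$ candidates with the highest Copeland scores is neutral and Gehrlein-stable on single-peaked profiles \cite{CPPW}, but it disagrees with Bloc voting in Example \ref{ex_squeeze}. The next example shows the role of neutrality.

\begin{example}
Let $C=\{a,b,c\}$ and $k=2$. In a profile with $N$ voters, give the candidates the scores
\[
4(2B_a-N),\qquad 4(2B_b-N),\qquad 2B_c-N,
\]
and elect two with the highest scores. The scores add across districts, so the method is consistent. A score is positive exactly when the candidate receives votes from a majority. So by Proposition \ref{prop_narrow}, the method is Gehrlein-stable on single-peaked profiles. Now let two voters rank $a$ last, two rank $b$ last, and one rank $c$ last. The scores are $4,4,3$, so $c$ loses despite having the most Bloc votes.
\end{example}

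\section{Runoffs}\label{sec_runoff}

When $k<m/2$, Corollary \ref{cor_half} shows that a neutral method must give up consistency in order to be Gehrlein-stable on single-peaked profiles. A familiar way to do so is to eliminate candidates in rounds \cite{S73,GHH24}. For instance, the Coombs method removes one candidate at a time and elects the Condorcet winner when preferences are single-peaked \cite{GF04}. Lepelley \cite{L96} studies which sequential vote-for-$r$ methods have this property, and Lepelley and Vidu \cite{LV00} consider general scores. Here we determine how many rounds are needed.

A \emph{score vector} for $m$ candidates is a sequence $s_1\ge\dots\ge s_m$ with $s_1>s_m$. A candidate receives $s_j$ points from each voter who ranks that candidate in position $j$. A \emph{scoring runoff} with $L$ rounds consists of fixed numbers $m=m_0>m_1>\dots>m_L=k$ and a fixed score vector for each round. In round $\ell$, the rankings are restricted to the $m_{\ell-1}$ remaining candidates, and the $m_\ell$ highest scorers survive. Every way of breaking ties gives a possible outcome.

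\subsection{One Round}

We first show that a round cannot safely remove more than half of the candidates, even if our only aim is to keep the Condorcet winner.

\begin{proposition}\label{prop_round}
Let $s$ be a score vector for $m$ candidates, and let $1\le r\le m/2$. Unless
\[
m=2r\quad\text{and}\quad s_1=\dots=s_r>s_{r+1}=\dots=s_m,
\]
there is an odd Euclidean profile in which at least $r$ candidates have strictly higher scores than the Condorcet winner.
\end{proposition}

\begin{proof}
Name the candidates $1,\dots,m$, and place candidate $j$ at $-3^{-j}$. A voter located at candidate $j$ has the ranking
\[
v_j:\quad j\succ j+1\succ\dots\succ m\succ j-1\succ\dots\succ 1.
\]
Let $t$ be the number of entries of $s$ that equal $s_1$, so that $1\le t<m$.

Suppose first that $t>r$. In the profile $2v_1+v_2$, candidate $1$ is the Condorcet winner and has score $2s_1+s_m$. The $t-1\ge r$ candidates $2,\dots,t$ each have the higher score $3s_1$.

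Now suppose that $t\le r$. In the profile $v_1+v_m$, candidate $j$ has score $a_j=s_j+s_{m+1-j}$. Let $i$ be the smallest index at which $a_j$ is minimal. Since $a_1=a_m$, we have $i<m$. For small rational $\varepsilon>0$, consider the weighted profile
\[
P_\varepsilon=v_1+v_m+\sum_{j=i+1}^{m-t}\varepsilon^{m-j}(v_j-v_m)+\varepsilon^m v_i,
\]
where the sum may be empty. All its weights are nonnegative. The total weight is $2+\varepsilon^m$. The voters located to the right of $i$ have weight $1$, and those to the left of $i$ have weight at most $1$. So $i$ is the Condorcet winner.

For $i<j\le m-t$, replacing $v_m$ by $v_j$ leaves candidates $1,\dots,j-1$ in the same positions, and moves $j$ from position $m+1-j>t$ to first place. Thus in $P_\varepsilon$ the score of $i$ is $a_i+O(\varepsilon^m)$, while the score of such a candidate $j$ is
\[
a_j+(s_1-s_{m+1-j})\,\varepsilon^{m-j}+O(\varepsilon^{m-j+1}).
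\]
Here $a_j\ge a_i$ and $s_1>s_{m+1-j}$, so $j$ outscores $i$ when $\varepsilon$ is small. Every candidate $j$ with $a_j>a_i$ also outscores $i$, and this includes every $j<i$. Hence all of the candidates $1,\dots,m-t$ other than $i$ outscore $i$.

This gives at least $m-t-1$ candidates, which is at least $r$ unless $m=2r$ and $t=r$. In that case our hypothesis gives $s_{r+1}>s_m$. Since $a_j=s_1+s_{\max(j,\,m+1-j)}$, we have $i=1$ and $a_{r+1}>a_1$. So the $r$ candidates $2,\dots,r+1$ outscore $i$.

Finally, fix such an $\varepsilon$, multiply $P_\varepsilon$ by a large integer that makes all the weights even integers, and add one voter with ranking $v_i$. The result is an odd Euclidean profile in which all the strict inequalities above still hold.
\end{proof}

\subsection{The Number of Rounds}

The \emph{halving runoff} takes $m_\ell=\max\{k,\lceil m/2^\ell\rceil\}$ and uses Bloc voting for $m_\ell$ seats in round $\ell$. It has $\lceil\log_2(m/k)\rceil$ rounds.

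\begin{theorem}\label{thm_runoff}
Let $1\le k<m$.
\begin{enumerate}
\item The halving runoff is Gehrlein-stable on single-peaked profiles.
\item Suppose a scoring runoff has $L$ rounds, and that on every odd Euclidean profile each of its possible outcomes contains the Condorcet winner. Then $L\ge\lceil\log_2(m/k)\rceil$. If $m=2^Lk$, then it is the halving runoff.
\end{enumerate}
\end{theorem}

\begin{proof}
1. A single-peaked profile remains single-peaked when candidates are removed, and each round keeps at least half of those remaining. By Proposition \ref{prop_narrow}, every survivor of a round beats every candidate eliminated in that round. So each of the final $k$ candidates beats every eliminated candidate.

2. We claim that $m_\ell\ge m_{\ell-1}/2$ for every $\ell$, and that round $\ell$ is Bloc voting if equality holds. Suppose this fails for some $\ell$. By Proposition \ref{prop_round}, there is an odd Euclidean profile on $m_{\ell-1}$ candidates for which round $\ell$ eliminates the Condorcet winner. Add $m-m_{\ell-1}$ new candidates, so far to the right that every voter ranks them below all the original ones. The Condorcet winner is unchanged.

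In every round before round $\ell$, each original candidate scores at least as much as each remaining new one. So ties can be broken in such a way that exactly the original candidates reach round $\ell$. The Condorcet winner is then eliminated, a contradiction.

The claim gives $k=m_L\ge m/2^L$, which is the lower bound. If $m=2^Lk$, then every round keeps exactly half of the candidates, and so every round is Bloc voting.
\end{proof}

For example, consider choosing one of eight candidates with an odd single-peaked electorate. Successive rounds of vote-for-four, vote-for-two and vote-for-one always elect the Condorcet winner. No other scoring runoff with at most three rounds does so under every tie-breaking.

\section{Conclusion}\label{sec_concl}

We have shown that the agreement between Bloc voting and the Condorcet criterion found in \cite{CPPW} identifies the method. Among anonymous, neutral and consistent methods defined on all profiles, only the refinements of Bloc voting are Gehrlein-stable on narrow single-peaked profiles. It follows that the threshold $k\ge m/2$ is a limit on this entire class of methods. Below the threshold, repeated Bloc voting reaches the Gehrlein-stable set of an odd single-peaked profile in as few rounds as any scoring runoff can guarantee.

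The two weaker criteria studied in \cite{CPPW} lead to questions that we have not settled. The first asks only that the winning set contain the Condorcet winner. Proposition \ref{prop_round} shows that this still requires $k\ge m/2$ when candidates are chosen by positional scores, but we do not know whether the same is true of every neutral and consistent method. The second is local stability, which asks that no majority prefer a single loser to all the winners. It would be interesting to find the smallest $k$, as a function of $m$, for which a neutral and consistent method can guarantee local stability on single-peaked profiles.

\end{document}
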